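# The Limits of Large Deviation Methods for Approximate Probabilistic Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Kearns and Saul used Chernoff and union bounds to approximate the probability of $K$ findings in a two-layer belief network with $N$ inputs, weights of order $1/N$, and an arbitrary monotone transfer function of bounded slope. We determine how far their results can be improved at this level of generality.

For few findings, we identify the best worst-case accuracy of any bound of their kind, including its leading constant. For fixed $K$, a bound with $\exp(N^{1-\delta})$ terms achieves error of order $\sqrt{\delta/N}$ and no better. The constant is a step function of $\delta$, determined by subgaussian distributions that share their first moments with the Gaussian.

For many findings, we consider all algorithms. We approximate marginal and posterior probabilities in time $2^{O(K/\sqrt N)}\mathrm{poly}(N,K)$, and show that the exponent is optimal under the gap exponential time hypothesis. The problem is NP-hard for $K=N^{1/2+\epsilon}$. One transfer function witnesses both lower bounds.

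## 1 Introduction

Approximate inference in general belief networks is NP-hard [5], but dense networks with weak connections can be much easier, because a weighted sum of many parents stays near its mean. Kearns and Saul [14] turned this observation into rigorous upper and lower bounds on marginal probabilities. For a fixed number of findings, their bounds converge at the rate $\sqrt{\ln N/N}$, and they suggested that an inverse square root law might be universal. Unlike the earlier variational bounds of Jaakkola and Jordan [9], their method needs no log-concavity. It asks only that the transfer function be monotone with bounded slope.

Later work obtained more by assuming more. Ng and Jordan [19] and Nguyen and Jordan [20] derived faster rates from Taylor expansions of smooth transfer functions. To our knowledge, no lower bound was known in the original setting, either for the rate or for the number of findings that can be handled efficiently.

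We show that the ratio $K/\sqrt N$ governs both questions.

- **Accuracy.** The upper bound of [14] replaces the likelihood by a sum of $2K+1$ nonnegative product functions. We allow any such sum with $\exp(N^{1-\delta})$ terms. For $K=N^{\kappa}$ with $\kappa<1/2$, the optimal worst-case error is a constant times $K/\sqrt N$. We identify the constant for all $\delta$ outside a discrete set (Theorem 6).
- **Running time.** Marginal probabilities can be approximated to small relative error in time $2^{O(K/\sqrt N)}\mathrm{poly}(N,K)$ (Theorem 7). Under the gap exponential time hypothesis this is optimal, so polynomial-time inference extends to $K=O(\sqrt N\ln N)$ and no further (Theorem 8).

The closest work to the first result concerns mixtures and circuits. Jaakkola and Jordan [10] showed that $M$ mixture components improve a mean field bound on the log-likelihood by at most $\ln M$, which says nothing about errors that tend to zero. Exponential lower bounds for approximation by probabilistic circuits are known for combinatorial distributions [16, 18]. Our proof shares its outline with lower bounds for linear programs [4]: discard the components of low entropy, and find a test that the remaining ones cannot pass. Gaussian quadrature has been used before to build hard instances with matching moments [6].

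For the second result, sampling from the prior gives the exponent $K^2/N$. The mean field theory of Eldan [8] and Augeri [2] approximates log-partition functions up to the width of a set of gradients, which here is $O(K/\sqrt N)$, but leaves a nonconvex optimization problem. For Ising models there are related algorithms and exponential-time lower bounds [11, 15], and [15] also combines tilting with importance sampling.

Section 2 gives the definitions. Section 3 studies the distributions that large deviation bounds cannot rule out. Section 4 contains the main results, Section 5 works through a noisy-OR example, and Section 6 discusses their scope.

## 2 Definitions and Preliminaries

We fix rational constants $\alpha,\tau>0$ and $0<b<1/2$, and put $A=\alpha/b$. The letter $G$ denotes a standard Gaussian variable, $z_+=\max(z,0)$, and $|\cdot|$ is the Euclidean norm.

**Definition 1** *A* **transfer function** *is an everywhere differentiable $f:\mathbb R\to[0,1]$ with $0\le f'\le\alpha$, and with $b\le f\le1-b$ on $[-\tau,\tau]$. A* **network** *has independent inputs $X_1,\dots,X_N\in\{0,1\}$ with biases $p_j\in[0,1]$, and weights $|\theta_{ij}|\le\tau/N$. Given the inputs, the outputs $Y_i$ are independent, and $Y_i=1$ with probability $f(\theta_i\cdot X)$.*

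This is the model of [14], where the probabilities of the findings are likewise bounded away from 1 when rates are derived. A *finding* is an observation $Y_i=v_i$. Write $f_i=f$ for a positive finding and $f_i=1-f$ for a negative one. The likelihood and the marginal probability of $K$ findings are

$$\ell(x)=\prod_{i=1}^K f_i(\theta_i\cdot x),\qquad P=\mathbf E\,\ell(X).$$

**Definition 2** *An* **$M$-term envelope** *of a function $\ell$ on $\{0,1\}^N$ is a function*

$$U(x)=\sum_{k=1}^M\prod_{j=1}^N u_{kj}(x_j),\qquad u_{kj}\ge0,$$

*such that $U\ge\ell$ everywhere. We define*

$$\Gamma(N,K,M)=\sup\ \inf_U\ \ln\frac{\mathbf E\,U(X)}{P},$$

*where the supremum is over transfer functions, networks with $N$ inputs, and sets of $K$ findings, and the infimum is over $M$-term envelopes of the likelihood.*

Envelopes capture arguments made of Chernoff and union bounds. A Chernoff bound replaces an indicator by the exponential of a linear form, which is a product function, and a union bound adds such terms.

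In particular, put $\mu_i=\theta_i\cdot p$, and let $c$ bound the likelihood when every $\theta_i\cdot x$ is within $\epsilon_i$ of $\mu_i$. For $t_i>0$, the function

$$U(x)=c+(1-c)\sum_{i=1}^K\sum_{\pm}e^{t_i(\pm(\theta_i\cdot x-\mu_i)-\epsilon_i)}$$

is an envelope. The upper bound in Theorem 3 of [14] is an upper estimate of its mean, for suitable $t_i$. The upper bounds of [9] come from one-term envelopes. Definition 2 is generous, since it evaluates the mean exactly and charges nothing for finding $U$.

It is convenient to rescale. Call $Z=a\cdot(X-p)$ a *standard sum* if $|a_j|\le2/\sqrt N$ for all $j$. Such a sum has variance at most 1, and Hoeffding's lemma gives

$$\mathbf E\,e^{tZ}\le e^{t^2/2}\quad\text{for all real }t.\tag{1}$$

Let $\mathcal H$ be the set of nondecreasing 1-Lipschitz functions on $\mathbb R$ that vanish at 0. By the Arzelà–Ascoli theorem, it is compact in the norm $\|h\|=\sup_z|h(z)|/(1+z^2)$.

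Each $\ln f_i$ is monotone and $A$-Lipschitz on $[-\tau,\tau]$. Extend it by constants outside that interval. With $s_N=\tau/(2\sqrt N)$, put

$$Z_i=\frac{\theta_i\cdot X-\mu_i}{s_N},\qquad h_i(z)=\frac{\ln f_i(\mu_i+s_Nz)-\ln f_i(\mu_i)}{As_N}.$$

Then $Z_i$ is a standard sum and $h_i\in\pm\mathcal H$. We call $h_i$ the *profile* of the finding. With $\ell_0=\prod_if_i(\mu_i)$, we have

$$\ell=\ell_0\exp\Big(\frac\beta K\sum_{i=1}^Kh_i(Z_i)\Big),\qquad\text{where}\quad\beta=\frac{A\tau K}{2\sqrt N}.\tag{2}$$

## 3 What Large Deviation Bounds Cannot Rule Out

A Chernoff bound on a weighted sum uses only an inequality like (1), so it remains valid for any other distribution that satisfies that inequality. We shall see that a very large envelope can use, in addition, a limited number of moments.

**Definition 3** *For $r\ge1$, let $\mathcal N_r$ be the set of probability laws $\nu$ on $\mathbb R$ that satisfy $\int e^{tz}d\nu\le e^{t^2/2}$ for all real $t$, and have the same moments as $G$ up to order $2r-2$. Define*

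$$w_r=\sup\Big\{\int\phi\,d\nu-\mathbf E\,\phi(G)\ :\ \nu\in\mathcal N_r,\ \phi\text{ is 1-Lipschitz}\Big\}.$$

For $r\ge2$ these laws are strictly subgaussian in the sense of [3]. For $\nu\in\mathcal N_r$, the function

$$D_\nu(t)=1-e^{-t^2/2}\int e^{tz}d\nu$$

is analytic, nonnegative, and $O(|t|^{2r-1})$ at zero. It is therefore $O(t^{2r})$. It follows that the moment of order $2r-1$ is also Gaussian, and that the moment of order $2r$ is at most the Gaussian one.

In particular, $\nu$ has mean zero. The members of $\mathcal H$ are exactly the functions $(z+\phi(z))/2$ with $\phi$ 1-Lipschitz and $\phi(0)=0$. Hence

$$\sup_{\nu\in\mathcal N_r}\ \sup_{h\in\mathcal H}\Big(\int h\,d\nu-\mathbf E\,h(G)\Big)=\frac{w_r}2,\tag{3}$$

and the same holds with $-\mathcal H$ in place of $\mathcal H$.

The basic example is the Gauss–Hermite quadrature law $\nu_r$, supported on the $r$ zeros of the Hermite polynomial $He_r$ [22]. It has Gaussian moments up to order $2r-1$. It also satisfies $\int\phi\,d\nu_r<\mathbf E\,\phi(G)$ whenever $\phi^{(2r)}>0$, since the Hermite interpolant of $\phi$ with double nodes then lies below $\phi$, strictly so away from the nodes. Taking $\phi=e^{tz}$ shows that $\nu_r\in\mathcal N_r$ and that $D_{\nu_r}(t)>0$ for $t\ne0$. Taking $\phi=z^{2r}$ shows that $D_{\nu_r}$ vanishes to order exactly $2r$ at zero. Since $D_{\nu_r}$ tends to 1 at infinity,

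$$D_{\nu_r}(t)\ge c_r\min(|t|,1)^{2r}\quad\text{for some }c_r>0.\tag{4}$$

**Lemma 1** *There is an absolute constant $C$ such that $1/(4\sqrt r)\le w_r\le C/\sqrt r$.*

**Proof:** The function $He_r(z)e^{-z^2/4}$ solves $y''+(r+\frac12-\frac{z^2}4)y=0$. By Sturm's comparison theorem, its zeros are at least $d=\pi/\sqrt{r+1/2}$ apart. The Gaussian density is unimodal, so its values on any $d$-separated set sum to at most $1/d+1/\sqrt{2\pi}\le\sqrt r$.

Let $\phi$ be minus the distance to the nearest zero. Then $\Pr[|\phi(G)|\le u]\le2u\sqrt r$, so $\mathbf E\,\phi(G)\le-1/(4\sqrt r)$. Since $\int\phi\,d\nu_r=0$, the lower bound follows.

For the upper bound we smooth and then expand, as in [13]. Let $k$ be the probability density proportional to $(\sin(z/4)/z)^4$. It has a finite first absolute moment, and its Fourier transform is supported in $[-1,1]$. Convolve a 1-Lipschitz $\phi$ with $Tk(T\,\cdot)$ to obtain $\phi_T$. Then $|\phi-\phi_T|=O(1/T)$ and $|\phi_T'|\le1$, and Bernstein's inequality gives $|\phi_T^{(2r)}|\le T^{2r-1}$. For $\nu\in\mathcal N_r$, Taylor's theorem yields

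$$\Big|\int\phi_T\,d\nu-\mathbf E\,\phi_T(G)\Big|\le\frac{2T^{2r-1}\,\mathbf E\,G^{2r}}{(2r)!}\le\frac2T\Big(\frac{eT^2}{2r}\Big)^r.$$

Take $T=\sqrt{2r/e}$. □

The next lemma will be used to construct envelopes. Let $\mathcal C_r$ be the cone of functions $Q+\Lambda$, where $Q$ is a polynomial of degree at most $2r-2$ and $\Lambda$ is a finite nonnegative combination of real exponentials $e^{tz}$.

**Lemma 2** *For $h\in\pm\mathcal H$, $\sigma\in[0,1]$ and $\epsilon>0$, there is a $u\in\mathcal C_r$ with $u\ge h$ and $\mathbf E\,(u-h)(\sigma G)\le w_r/2+\epsilon$.*

**Proof:** If $\sigma=0$, take $u=\epsilon\cosh(z/\epsilon)$. Otherwise, passing to $h(\sigma z)/\sigma$ reduces the claim to $\sigma=1$.

On the space of continuous functions of at most exponential growth, define

$$J(\phi)=\inf\{\mathbf E\,u(G):u\in\mathcal C_r,\ u\ge\phi\}.$$

This functional is finite and sublinear. By the Hahn–Banach theorem, there is a linear functional $L\le J$ with $L(h)=J(h)$. It is positive, because $J(\phi)\le0$ when $\phi\le0$. By the Riesz theorem, it agrees with a measure $\nu$ on functions of compact support.

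For any $\phi\ge0$ in the space, choose continuous compactly supported cutoffs $\chi_n\uparrow1$ and a $t$ such that $\phi(1-\chi_n)\le o(1)\cosh tz$ uniformly in $z$. Positivity gives $L(\phi)=\lim L(\phi\chi_n)=\int\phi\,d\nu$. Thus $\nu$ represents $L$ on the whole space.

For $u\in\mathcal C_r$ we have $\int u\,d\nu\le J(u)\le\mathbf E\,u(G)$. Applying this to $\pm z^k$ and to $e^{tz}$ shows that $\nu\in\mathcal N_r$. By (3), $J(h)=\int h\,d\nu\le\mathbf E\,h(G)+w_r/2$. □

For the lower bound, we turn a law in $\mathcal N_r$ into a test function that tolerates any shift of the mean and a small loss of variance.

**Lemma 3** *Let $\nu\in\mathcal N_r$, let $h$ be Lipschitz, and let $\epsilon>0$. There are a constant $C$ and a function $\psi\ge0$, bounded together with each of its derivatives, such that*

$$\mathbf E\,\psi(G)=1,\qquad\mathbf E\,\psi(G)h(G)\ge\int h\,d\nu-\epsilon,$$

*and*

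$$\mathbf E\,\psi(a+\sqrt{1-s}\,G)\le1+Cs^r\quad\text{for all }a\in\mathbb R,\ s\in[0,1].\tag{5}$$

**Proof:** Let $T$ have law $(1-\eta)\nu+\eta\nu_r$ and be independent of $G$. Let $\nu'$ be the law of $\sqrt{1-\eta}\,T+\sqrt\eta\,G$. Fix $\eta>0$ so small that $\int h\,d\nu'\ge\int h\,d\nu-\epsilon$. We take $\psi$ to be the density of $\nu'$ relative to the Gaussian law:

$$\psi(z)=\eta^{-1/2}\,\mathbf E\exp\Big(\frac{z^2}2-\frac{(z-\sqrt{1-\eta}\,T)^2}{2\eta}\Big).$$

The inequalities $-u^2/(2\eta)\le-zu+\eta z^2/2$ and $\mathbf E\,e^{tT}\le e^{t^2/2}$ give $\psi\le\eta^{-1/2}$. The formula defines an entire function with $|\psi(z+iy)|\le\psi(z)e^{y^2/(2\eta)}$. By Cauchy's estimates, each derivative of $\psi$ is bounded on $\mathbb R$.

Now put $D(a)=1-\mathbf E\,\psi(a+G)$. With $t=\sqrt{1-\eta}\,a$, we have

$$D(a)=D_{\nu'}(a)=(1-\eta)D_\nu(t)+\eta D_{\nu_r}(t).$$

Write $y=\min(|a|,1)$. By (4), $D(a)\ge cy^{2r}$. Since $D$ has bounded derivatives and vanishes to order $2r$ at zero, $|D^{(j)}(a)|\le Cy^{2r-j}$ for $j\le2r$.

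The function $\mathbf E\,\psi(a+\sqrt v\,G)$ solves the heat equation and has bounded derivatives. Expanding in $v$ about 1 gives

$$1-\mathbf E\,\psi(a+\sqrt{1-s}\,G)=\sum_{j<r}\frac{(-s/2)^j}{j!}D^{(2j)}(a)+O(s^r)\ \ge\ cy^{2r}-C\sum_{j=1}^rs^jy^{2r-2j}.$$

The right side is nonnegative when $y^2$ exceeds a large constant times $s$. Otherwise it is at least $-O(s^r)$. □

We can now show that an envelope with too few terms must allow for every law in $\mathcal N_r$. Its terms need not be functions of the weighted sum.

**Theorem 4** *Let $\xi$ be uniform on $\{\pm1\}^N$ and let $Z=N^{-1/2}\sum_j\xi_j$. Let $h_N\to h$ in $\pm\mathcal H$. Suppose that $\beta\to0$, that $\beta=\Omega(N^{-1/2})$, and that*

$$\Big(\frac{\ln(MN)}N\Big)^r=o(\beta).\tag{6}$$

*Then for each $\nu\in\mathcal N_r$, every $M$-term envelope $U$ of $e^{\beta h_N(Z)}$ satisfies*

$$\mathbf E\,U\ge1+\beta\Big(\int h\,d\nu-o(1)\Big).$$

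**Proof:** Write $\ell=e^{\beta h_N(Z)}$. Fix $\epsilon>0$ and take $\psi$ from Lemma 3. We may assume that $\mathbf E\,U\le2$.

Each nonzero term of $U$ has the form $c\prod_j(1+m_j\xi_j)$ with $c>0$ and $|m_j|\le1$. This is $c$ times the density of a product law $q$ with means $m_j$, and the coefficients $c$ sum to $\mathbf E\,U$. Under $q$, the sum $Z$ has some mean $a$ and variance $1-s$, where $s=|m|^2/N$. Split $U=U'+U''$, placing in $U'$ the terms with

$$s\le s_0=32\ln(MN)/N.$$

*The terms of $U'$.* Replace the variables $\xi_j$ one at a time by Gaussians with the same means and variances under $q$, as in Lindeberg's proof of the central limit theorem. The third central moment of $\xi_j$ is at most $2|m_j|$ in absolute value. A Taylor expansion with fourth-order remainder therefore gives

$$\big|\mathbf E_q\,\psi(Z)-\mathbf E\,\psi(a+\sqrt{1-s}\,G)\big|\le C\sum_j\Big(\frac{|m_j|}{N^{3/2}}+\frac1{N^2}\Big)\le C\Big(\sqrt{\frac sN}+\frac1N\Big).\tag{7}$$

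By (6), $s_0^r=o(\beta)$ and $s_0\to0$. So (5) and (7) give $\mathbf E_q\,\psi(Z)\le1+o(\beta)$ uniformly over these terms. Hence $\mathbf E[\psi(Z)U']\le\mathbf E\,U+o(\beta)$.

*The terms of $U''$.* Each of them satisfies

$$\mathbf E\prod_j\sqrt{1+m_j\xi_j}\le\prod_j(1-m_j^2/8)\le e^{-Ns_0/8}=(MN)^{-4}.$$

The square root is subadditive, so $\mathbf E\sqrt{U''}\le2N^{-4}$. By the Cauchy–Schwarz inequality and (1),

$$\mathbf E\min(\ell,U'')\le\mathbf E\big[\ell^{3/4}(U'')^{1/4}\big]\le\big(\mathbf E\,\ell^{3/2}\big)^{1/2}\big(\mathbf E\sqrt{U''}\big)^{1/2}=O(N^{-2}).$$

Since $\ell\le U'+\min(\ell,U'')$ and $\psi$ is bounded, we conclude that $\mathbf E[\psi(Z)\ell]\le\mathbf E\,U+o(\beta)$.

On the other hand, $\ell\ge1+\beta h_N(Z)$. Equation (7) with $m=0$ gives $\mathbf E\,\psi(Z)=1+O(1/N)$. The central limit theorem and (1) give $\mathbf E\,\psi(Z)h_N(Z)\to\mathbf E\,\psi(G)h(G)$. Thus

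$$\mathbf E[\psi(Z)\ell]\ge1+\beta\Big(\int h\,d\nu-\epsilon-o(1)\Big),$$

and $\epsilon$ was arbitrary. □

## 4 Limits on Approximating Marginal Probabilities

We first construct one transfer function that displays a dense set of profiles at every large $N$. We then use it to determine the optimal rate for envelopes and the optimal running time for general algorithms.

### 4.1 A Universal Transfer Function

Let $\mathcal H_0$ consist of the members of $\mathcal H$ whose derivative is continuous, compactly supported, and piecewise linear with finitely many rational breakpoints and values. This set is countable and dense in $\mathcal H$.

**Lemma 5** *There is a transfer function $f_*$ with the following property. For each $h\in\mathcal H_0$ there is a sequence $t_N\to0$ such that the profile of a positive finding with mean $\mu=t_N+O(1/N)$ converges to $h$. Both $f_*$ and $t_N$ can be computed to accuracy $N^{-3}$ in time polynomial in $N$.*

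**Proof:** List $\mathcal H_0$ by description length as $\phi_1,\phi_2,\dots$. Insert copies of the zero function so that $\phi_k'$ vanishes outside $(-k,k)$.

For $m\ge m_0>16$, the intervals $[m^{-1/2},\,m^{-1/2}+2m^{-2}]$ are disjoint. Cut the $m$th interval into $m$ equal pieces, with centers $t_{m,1},\dots,t_{m,m}$. On the $k$th piece put

$$g(t)=\alpha\,\phi_k'\big(m^4(t-t_{m,k})\big).$$

Put $g=0$ elsewhere, and define $f_*(t)=b+\int_0^tg$.

We have $0\le g\le\alpha$, and $g$ is continuous away from 0. For $t>0$,

$$f_*(t)-b\le2\alpha\sum_{m\ge t^{-2}}m^{-2}=O(t^2),$$

so $f_*$ is also differentiable at 0. For large $m_0$ we have $f_*\le1-b$.

Given $h=\phi_k$, take $m=\lfloor s_N^{-1/4}\rfloor$ and $t_N=t_{m,k}$. For $|z|\le m$,

$$f_*(t_N+s_Nz)-f_*(t_N)=\alpha m^{-4}h(m^4s_Nz).$$

Since $m^4s_N\to1$ and $f_*(t_N)\to b$, the profile at $t_N$ converges to $h$ pointwise, and hence in $\mathcal H$. Moving the mean by $O(1/N)$ changes the profile uniformly by $O(N^{-1/2})$. Finally, dropping the intervals with $m>T$ changes $f_*$ by $O(1/T)$, which gives the claim about computation. □

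### 4.2 Optimal Rates of Convergence

**Theorem 6** *Let $0\le\kappa<1/2$, $0<\delta<1$, and the integer $r\ge1$ satisfy*

$$(r-1)\delta<\tfrac12-\kappa<r\delta.$$

*If $K=N^{\kappa+o(1)}$ and $M=\lfloor\exp(N^{1-\delta})\rfloor$, then*

$$\Gamma(N,K,M)=(1+o(1))\,\frac{\alpha\tau\,w_r}{4b}\cdot\frac K{\sqrt N}.\tag{8}$$

*The lower bound holds for the single transfer function $f_*$.*

Before the proof, consider what this says for fixed $K$. The factor $\sqrt{\ln N}$ in [14] is easy to remove. For $\beta\le1$, convexity shows that $\ell_0(1+\frac{2\beta}K\sum_i\cosh Z_i)$ is an envelope with $2K+1$ terms and error $O(\beta)$.

Beyond this, more terms help very little. The proof shows that the constant for $r=1$ is reached by a number of terms that grows arbitrarily slowly, and (8) says that $\exp(N^{0.49})$ terms do no better. The constant can change only when $\ln M$ passes $N^{1/2},N^{3/4},N^{5/6},\dots$. By Lemma 1 it is of order $\sqrt\delta$, so it does change at infinitely many of these points. An error of $o(1/\sqrt N)$ requires $\exp(N^{1-o(1)})$ terms, even for one finding.

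**Proof:** The right side of (8) is $(w_r/2+o(1))\beta$, and $\beta=N^{\kappa-1/2+o(1)}$. Fix $\epsilon>0$.

*Lower bound.* By (3) and density, choose $\nu\in\mathcal N_r$ and $h\in\mathcal H_0$ with

$$\int h\,d\nu-\mathbf E\,h(G)\ge w_r/2-\epsilon.$$

Use $f_*$, give every input bias $1/2$, and let all $K$ findings be positive with the same weights $\pm\tau/N$. Choose the number of plus signs so that the mean is within $\tau/N$ of $t_N$. After relabeling the inputs as signs, $\ell/\ell_0=e^{\beta h_N(Z)}$, with $Z$ as in Theorem 4 and $h_N\to h$.

Condition (6) holds because $r\delta>1/2-\kappa$. So every $M$-term envelope satisfies

$$\mathbf E\,U/\ell_0\ge1+\beta\Big(\int h\,d\nu-o(1)\Big).$$

By (1) and the central limit theorem, $P/\ell_0=1+\beta(\mathbf E\,h(G)+o(1))$. Therefore $\Gamma\ge\beta(w_r/2-\epsilon-o(1))$.

*Upper bound.* Choose $\delta'\in(\delta,1)$ with $(r-1)\delta'<1/2-\kappa$, and put $\rho=N^{-\delta'}$. We prove the following statement about a single sum.

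> **Claim.** For all large $N$, every standard sum $Z$ and every $h\in\pm\mathcal H$, the function $e^{\beta h(Z)}$ has an envelope with at most $e^{4\rho N}$ terms and mean at most $1+\beta(\mathbf E\,h(Z)+w_r/2+\epsilon)$.

The claim suffices. By (2) and convexity, $\ell/\ell_0\le\frac1K\sum_ie^{\beta h_i(Z_i)}$. Put $\bar h=\frac1K\sum_i\mathbf E\,h_i(Z_i)$. Averaging the $K$ envelopes gives an envelope of $\ell$ with at most $Ke^{4\rho N}\le M$ terms and mean at most $\ell_0e^{\beta(\bar h+w_r/2+\epsilon)}$. Jensen's inequality gives $P\ge\ell_0e^{\beta\bar h}$.

Suppose that the claim fails along a sequence $(h_N,Z_N)$. Pass to a subsequence on which $h_N\to h$ and $\mathrm{Var}\,Z_N\to\sigma^2$. By the central limit theorem and (1), $\mathbf E\,\phi(Z_N)\to\mathbf E\,\phi(\sigma G)$ for every continuous $\phi$ of at most exponential growth.

Take $u$ from Lemma 2 with $\epsilon/4$ in place of $\epsilon$, and write $u+\frac\epsilon8\cosh z=Q+\Lambda\in\mathcal C_r$. We have $h_N\le h+o(1)\cosh z$ and $e^{\beta h_N}\le1+\beta h_N+\beta^2e^{|z|}$. So for large $N$, writing $Z=Z_N$,

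$$e^{\beta h_N}\le1+\beta Q+\beta\Lambda,\qquad\mathbf E\,(Q+\Lambda)(Z)\le\mathbf E\,h_N(Z)+\frac{w_r}2+\frac{3\epsilon}4.$$

The function $\beta\Lambda(Z)$ is a sum of boundedly many nonnegative product functions. To reach a contradiction, it remains to find an envelope of $1+\beta Q(Z)$ with $o(e^{4\rho N})$ terms and mean $1+\beta\,\mathbf E\,Q(Z)+O(1/N)$. When $r=1$ this function is a positive constant, and one term suffices.

In general, we express it through a noisy observation of the inputs. Write $Z=a\cdot(X-p)$, so that $|a|\le2$. Let $y$ be a standard Gaussian vector in $\mathbb R^N$, and define

$$L_y(x)=\exp\Big(\sqrt\rho\;y\cdot(x-p)-\frac\rho2|x-p|^2\Big).$$

This is a product function of $x$. For fixed $x$, weighting by $L_y(x)$ shifts the mean of $y$ to $\sqrt\rho\,(x-p)$.

Put $G'=|a|G/\sqrt\rho$, and define the real polynomial $\tilde Q(z)=\mathbf E\,Q(z+iG')$. Positive powers of a rotation-invariant complex Gaussian have mean zero, so $\mathbf E\,\tilde Q(z+G')=Q(z)$. Consequently, with $V(y)=1+\beta\tilde Q(a\cdot y/\sqrt\rho)$,

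$$\mathbf E_y\,V(y)L_y(x)=1+\beta Q(Z(x)).$$

The weights $V(y)$ may be negative. We therefore use the larger function

$$U_0(x)=\mathbf E_y\,V(y)_+L_y(x).$$

This increases the mean over $X$ by $\mathbf E\big(-1-\beta\tilde Q(Z+G')\big)_+$, where $G'$ is independent of $Z$. Now $|\tilde Q(z)|\le C(|z|+\rho^{-1/2})^{2r-2}$, and $(-1-t)_+\le|t|^k$ for every $k\ge1$. By (1), the increase is at most $C_k(\beta\rho^{1-r})^k$. The choice of $\delta'$ gives $\beta\rho^{1-r}\le N^{-c}$ for some $c>0$, so a large fixed $k$ makes the increase $O(1/N)$. The same bound on $\tilde Q$ gives $\mathbf E_yV^4=O(1)$.

Finally we replace the integral by a sample, in the manner of Wyner's soft covering argument [23]. Since $\mathbf E_yL_y(x)^4\le e^{6\rho N}$, the variable $\zeta_x=V(y)_+L_y(x)$ has second moment $O(e^{3\rho N})$. Let $\hat U(x)$ be its average over $M_0=\lceil N^4e^{3\rho N}\rceil$ independent draws of $y$. The inequality $e^{-t}\le1-t+t^2/2$ for $t\ge0$ gives the usual lower tail bound for nonnegative variables:

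$$\Pr\big[\hat U(x)<U_0(x)-1/N\big]\le\exp\Big(-\frac{M_0}{2N^2\,\mathbf E\,\zeta_x^2}\Big)=e^{-\Omega(N^2)}.$$

By a union bound, with high probability $\hat U+1/N\ge U_0$ at all $2^N$ points. By Chebyshev's inequality, also $\mathbf E_X\hat U\le\mathbf E_XU_0+1/N$ with high probability. Some realization of $\hat U+1/N$ is therefore the required envelope. □

### 4.3 An Algorithm for Many Findings

When $K$ exceeds $\sqrt N$, the parameter $\beta$ is no longer small. It now measures the cost of inference.

**Theorem 7** *A randomized algorithm, given any network, any $K$ findings and $0<\epsilon<1$, returns a $(1\pm\epsilon)$-approximation of $P$ with probability at least $3/4$. It uses $e^{4\beta}\,\mathrm{poly}(N,K)/\epsilon^2$ arithmetic operations, random draws, and evaluations of $f$ and $\exp$.*

Fixing an input produces another network, so Bayes' rule gives the same guarantee for posterior probabilities. The running time is polynomial for $K=O(\sqrt N\ln N)$.

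The algorithm attaches one tilting parameter to each finding. It draws these parameters at random, which avoids a nonconvex optimization. The Gaussian shift in the second step below is familiar from Bayesian regret bounds [12].

**Proof:** Let $\Theta$ be the $K\times N$ weight matrix. For $\lambda\in\mathbb R^K$ define

$$F(\lambda)=\ln\mathbf E\,e^{\lambda\cdot\Theta X},\qquad R_\lambda(x)=e^{\lambda\cdot\Theta x-F(\lambda)}.$$

Then $R_\lambda$ is the density, relative to the prior, of a product law $q_\lambda$. The function $H=\ln\ell$ is defined on all of $[0,1]^N$ and satisfies $|H(x)-H(x')|\le A\|\Theta(x-x')\|_1$.

*Every point has a good tilt.* Fix $x$, and let $\lambda$ maximize $R_\lambda(x)$ over $[-A,A]^K$. Let $m$ be the mean of $q_\lambda$. The gradient of $\ln R_\lambda(x)$ is $\Theta(x-m)$, so optimality gives $\lambda\cdot\Theta(x-m)=A\|\Theta(x-m)\|_1$. Hence

$$H(x)\le H(m)+\lambda\cdot\Theta(x-m).$$

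Under $q_\lambda$, each weighted sum has standard deviation at most $s_N$, so $\mathbf E_{q_\lambda}H\ge H(m)-\beta$. By Jensen's inequality,

$$\ln P=\ln\mathbf E_{q_\lambda}[\ell/R_\lambda]\ge H(m)-\beta-\lambda\cdot\Theta m+F(\lambda).$$

Combining the two displays gives

$$\ell(x)\le e^\beta P\,R_\lambda(x).\tag{9}$$

*A random tilt is often nearly as good.* Put $\sigma^2=2A\sqrt N/\tau$, and let $\zeta$ be centered Gaussian with covariance $\sigma^2I_K$. Hoeffding's lemma under $q_\lambda$ gives

$$\ln R_{\lambda+\zeta}(x)\ge\ln R_\lambda(x)+\zeta\cdot\Theta(x-m)-\tfrac18|\Theta^{\mathsf T}\zeta|^2.$$

We have $\mathbf E|\Theta^{\mathsf T}\zeta|^2\le\sigma^2K\tau^2/N=4\beta$. By Markov's inequality and symmetry, with probability at least $1/4$ the quadratic term is at most $\beta$ and the linear term is nonnegative. By (9), the vector $\lambda+\zeta$ then belongs to

$$B_x=\{\lambda':\ell(x)\le e^{2\beta}P\,R_{\lambda'}(x)\}.$$

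The density of $\lambda+\zeta$ relative to $\zeta$ has second moment $e^{|\lambda|^2/\sigma^2}\le e^\beta$. The Cauchy–Schwarz inequality now gives $\Pr[\zeta\in B_x]\ge e^{-\beta}/16$.

*The estimator.* Draw $M=\lceil16(N+3)e^\beta\rceil$ independent copies $\zeta_k$ of $\zeta$. With probability at least $1-2^Ne^{-N-3}>0.95$, every $B_x$ contains one of them. In that case $\bar R=\frac1M\sum_kR_{\zeta_k}$ satisfies $\ell/\bar R\le Me^{2\beta}P$ everywhere.

Under the uniform mixture of the laws $q_{\zeta_k}$, the ratio $\ell/\bar R$ has mean $P$ and second moment at most $Me^{2\beta}P^2$. Average it over $\lceil10Me^{2\beta}/\epsilon^2\rceil$ samples. By Chebyshev's inequality, the relative error is at most $\epsilon$ with probability at least $0.9$. Once the product laws have been computed, each sample costs $O((M+K)N)$ operations. □

### 4.4 A Matching Lower Bound

The randomized gap exponential time hypothesis (Gap-ETH) [7, 17] concerns 3-CNF formulas with $n$ variables and $O(n)$ clauses. It asserts that, for some $c,\eta>0$, no randomized algorithm running in time $2^{cn}$ distinguishes satisfiable formulas from those in which every assignment violates an $\eta$ fraction of the clauses.

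We use two standard facts. There is an $\epsilon_0>0$ such that estimating the maximum cut of a graph with $n$ edges to within $\epsilon_0n$ is NP-hard [1, 21]. Since the reductions of [21] have linear size, the same task requires time $2^{\Omega(n)}$ under Gap-ETH.

**Theorem 8** *Consider the problem of approximating $P$ within a factor of 2 in networks with transfer function $f_*$.*

*(a) For every $\kappa>1/2$, it is NP-hard on instances with $K\le N^\kappa$.*

*(b) Under Gap-ETH there is a $c>0$ such that, for every $\kappa\in(1/2,3/2)$, no randomized algorithm solves those instances in time $2^{cN^{\kappa-1/2}}$.*

*(c) Under Gap-ETH, if $\omega(N)\to\infty$, no randomized polynomial-time algorithm solves all instances with $K\le\omega(N)\sqrt N\ln N$.*

Thus the exponent in Theorem 7 has the right order all the way to $K=N^{3/2}$, where it meets exhaustive enumeration. The reduction uses only the profile $z_+$. Each vertex of a graph receives a group of findings, and its side of the cut is the side of the bend on which their common weighted sum falls. Hadamard vectors spread each edge over many inputs, so that $O(\sqrt N)$ findings per edge suffice.

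**Proof:** Take a graph with $n$ edges and no isolated vertices. Let $d_v$ denote its degrees and $\mathrm{mc}$ the size of its maximum cut. Let $N$ be such that $n=o(N)$.

*The network.* Let $N_1$ be the power of two in $(N/4,N/2]$. Assign to the edges distinct nonconstant rows $W_e\in\{\pm1\}^{N_1}$ of the Walsh–Hadamard matrix. These rows are orthogonal, and each sums to zero. Orient the edges, and put

$$a_v=\frac1{d_v}\Big(\sum_{e\text{ into }v}W_e-\sum_{e\text{ out of }v}W_e\Big)\in[-1,1]^{N_1}.$$

The first $N_1$ inputs have bias $1/2$, and we write $\xi_j=2X_j-1$ for them. The remaining inputs have bias 1.

Let $B_0$ be a large integer constant. Put $k=\lceil B_0/(As_N)\rceil$ and $B=kAs_N$, so that $B\to B_0$. For each vertex $v$, create $kd_v$ positive findings with weights $\tau a_v/N$ on the first $N_1$ inputs. Then $K=2nk=O(n\sqrt N)$.

Use the weights on the remaining inputs to give all the weighted sums the same mean. By Lemma 5, for large $N$ we can choose this mean so that the common profile $h\in\mathcal H$ satisfies

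$$z_+-\eta(1+z^2)\le h(z)\le z_+,\qquad\text{where}\quad\eta B(4+B^2)\le\tfrac12.\tag{10}$$

The upper inequality holds for every member of $\mathcal H$. With $Z_v=a_v\cdot\xi/\sqrt N$, we now have

$$\ell/\ell_0=\exp\Big(B\sum_vd_v\,h(Z_v)\Big).$$

For a set $S$ of vertices, put $y_S=\frac B{\sqrt N}\sum_{v\in S}d_va_v$. The edges inside $S$ cancel, and orthogonality gives

$$\tfrac12|y_S|^2=\gamma\,\mathrm{cut}(S),\qquad\gamma=\frac{B^2N_1}{2N}\ge\frac{B_0^2}8.$$

*An upper estimate.* By (10), $\ell/\ell_0\le\max_Se^{y_S\cdot\xi}$. There are at most $2^{2n}$ sets $S$, and $\mathbf E\,e^{y_S\cdot\xi}\le e^{|y_S|^2/2}$. Hence

$$\ln(P/\ell_0)\le\gamma\,\mathrm{mc}+2n.\tag{11}$$

*A lower estimate.* Fix a maximum cut $S$ independently of the orientation, and write $y=y_S$. Then $|y|^2\le B^2n$. We need the condition

$$\sum_jy_j^4\le n.\tag{12}$$

If $n=o(\sqrt N)$, it holds for every orientation, because $|y_j|\le Bn/\sqrt N=o(1)$. For general $n=o(N)$, orient the edges at random. Then $\mathbf E\,y_j^4\le3(B^2n/N)^2$, so (12) holds with probability $1-o(1)$.

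Let $q$ be the product law proportional to $e^{y\cdot\xi}$, with means $m_j=\tanh y_j$. Its relative entropy with respect to the uniform law is at most $|y|^2/2$. We use Jensen's inequality and (10), with $z_+\ge z$ for $v\in S$ and $z_+\ge0$ otherwise, to obtain

$$\ln(P/\ell_0)\ge y\cdot m-\tfrac12|y|^2-\eta B\sum_vd_v(1+\mathbf E_qZ_v^2).$$

Since $t\tanh t\ge t^2-t^4/3$, condition (12) gives $y\cdot m\ge|y|^2-n/3$. Also $\mathrm{Var}_qZ_v\le1$. By the Cauchy–Schwarz inequality and orthogonality,

$$\sum_vd_v(\mathbf E_qZ_v)^2\le\frac2N\sum_e(W_e\cdot m)^2\le\frac{2N_1}N|m|^2\le B^2n.$$

Thus $\sum_vd_v(1+\mathbf E_qZ_v^2)\le(4+B^2)n$, and

$$\ln(P/\ell_0)\ge\gamma\,\mathrm{mc}-n.\tag{13}$$

*Conclusion.* By Lemma 5, we can build the network and compute $\ln\ell_0$ to within $o(1)$ in time polynomial in $N$. By (11) and (13), a factor 2 approximation of $P$ then determines $\mathrm{mc}$ to within $3n/\gamma\le24n/B_0^2$. Choose $B_0$ so that this is less than $\epsilon_0n$.

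For (a), take $N$ to be a large fixed power of $n$. The reduction is then deterministic.

For (b), take $N^{\kappa-1/2}$ to be a large constant times $n$. Then $K\le N^\kappa$, and $n=o(N)$ because $\kappa<3/2$. The assumed algorithm would estimate the maximum cut in time $2^{O(cn)}$, which is impossible for small $c$.

For (c), take $N=\lceil2^{\epsilon n}\rceil$ with $\epsilon>0$ fixed. Then $K=O(\epsilon^{-1}\sqrt N\ln N)$, which is in the allowed range for large $n$. A polynomial-time algorithm would estimate the maximum cut in time $2^{O(\epsilon n)}$ for every $\epsilon$. □

## 5 A Simple Illustration

The function $f_*$ is elaborate because it must be differentiable everywhere and attain the exact constant in (8). Both obstructions already appear for a leaky noisy-OR with inhibitory weights,

$$f(x)=1-(1-b)e^{-x_+}.$$

Take $\alpha=1-b$ and $\tau$ small. This function meets Definition 1 except for its corner at zero. The proof of Theorem 7 does not use differentiability, so it still applies.

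A positive finding with mean zero has a profile that converges to $z_+$. This is all that the proof of Theorem 8 requires. Under Gap-ETH, the limit of polynomial-time inference for this transfer function is therefore $K=\Theta(\sqrt N\ln N)$.

Now take $K=o(\sqrt N)$ identical negative findings, with all biases $1/2$ and equally many weights $\tau/N$ and $-\tau/N$. The likelihood is $(1-b)^Ke^{-\beta'Z_+}$, where $\beta'=\tau K/(2\sqrt N)$. The constant envelope $(1-b)^K$ has error $(1+o(1))\beta'/\sqrt{2\pi}$. Apply Theorem 4 with $r=1$ and $\nu$ the point mass at zero. It shows that no envelope with $\exp(o(K\sqrt N))$ terms removes any fixed fraction of this error.

## 6 Discussion

The two lower bounds have different scopes. Theorem 6 is unconditional, and it confirms the inverse square root law suggested in [14] for all envelopes with $\exp(N^{1-\delta})$ terms. It does not constrain other kinds of estimate. For $K=o(\sqrt N)$, sampling achieves any inverse polynomial accuracy, although only with high probability. Theorem 8 applies to every algorithm, at the price of a complexity assumption.

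Both lower bounds depend on transfer functions that bend at the scale $1/\sqrt N$ on which the weighted sums fluctuate. They do not apply to the sigmoid, and they are consistent with the faster rates of [19, 20]. They show that an assumption beyond monotonicity and bounded slope is necessary, either to improve the exponent of convergence by large deviation bounds or to handle $N^{1/2+\epsilon}$ findings in polynomial time.

We have determined $w_r$ as the value of a one-dimensional extremal problem, but have evaluated it only up to absolute constants. We also leave open the exact constant at the transition points $r\delta=1/2-\kappa$, where monotonicity in $M$ places it between the two neighboring values.
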